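# Exposure Bounds for Qualitative Snapshots: Rank Levels and Turán Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qualitative snapshot, in the universal memory architecture of Guralnik and Koditschek, records for every pair of literals the least rank at which the pair has been observed. They show that 2n(n+1) well-chosen observations suffice to produce any such record over n queries. We determine how far this bound can be lowered for a teacher who chooses the observations and their values freely.

The answer depends on the number L of finite ranks in the record. Let t be the number of edges of the balanced complete (L+1)-partite graph on n vertices. For all n and L, the worst-case number of observations lies between t and t+n+1. It equals t when n ≥ (4L+4)⁶, and it equals t+n+1 when L ≥ n+1.

The proof rests on a sharp extension of the Erdős–Goodman–Pósa clique cover theorem to nested sequences of graphs. The case L=1 shows that, for large n, every median graph with n hyperplanes is generated by at most ⌊n²/4⌋ vertices, which is best possible.

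## 1. Introduction

### 1.1. Motivation.

Guralnik and Koditschek [9] introduced the *universal memory architecture* (UMA) as a cheap form of iterated belief revision. Its qualitative version compresses a ranking of possible worlds into a matrix, called a *2-ranking*, with one entry for each pair of literals. An observation consists of a world and a value. It lowers to that value every larger entry whose two literals hold in the world. The agent's defaults and goals are then read off the matrix.

How long must an agent be taught before it holds a prescribed matrix? In [9, §4.1.3] one observation is spent on each pair of literals, giving the bound $2n(n+1)$ for $n$ queries. The authors point out that this makes the method suitable for learning from a teacher.

A single observation touches quadratically many entries, so one might hope for a much shorter lesson. However, an observation carries only one value, and the entries it settles must all have that value. The possible saving should therefore depend on the number of distinct ranks. We determine this dependence.

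### 1.2. Contributions: Sharp Bounds on Exposure.

The *exposure* of a 2-ranking is the least length of a sequence of observations that produces it. Let $E(n,L)$ be the largest exposure of a 2-ranking on $n$ queries with at most $L$ distinct finite entries. Let $t_r(n)$ be the *Turán number*, the largest number of edges in an $r$-partite graph on $n$ vertices.

**Theorem 1.1.** *For all $n,L\ge1$,*
$$t_{L+1}(n)\;\le\;E(n,L)\;\le\;t_{L+1}(n)+n+1 .$$
*The left inequality is an equality if $n\ge(4L+4)^6$. The right inequality is an equality if $L\ge n+1$.*

**The limit of improvement.** For fixed $L$ we get $E(n,L)\sim\frac{L}{2(L+1)}n^2$. So the bound of [9] can be lowered by the asymptotic factor $4(L+1)/L$, and no further. A sequence meeting the general upper bound can be computed from the matrix in polynomial time. The lower bound applies to any set of examples that determines the target, regardless of the update rule (Remark 4.3).

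The upper bound assumes that the teacher may present any world with the rank that the target matrix assigns to it. Section 5 shows that this assumption is needed.

**Clique covers with several levels.** Given nested graphs $G_1\subseteq\dots\subseteq G_L$ on $n$ vertices, cover each edge by a clique of the first graph in which it appears. We prove that $t_{L+1}(n)$ cliques suffice in total, and that this is sharp for all $n$ and $L$ (Corollary 3.2).

**Generators of model spaces.** The model spaces of UMA are median graphs. For large $n$, we find the largest number of generators that a median graph with $n$ hyperplanes can require (Corollary 4.6).

### 1.3. Related Work.

The closest earlier result is the theorem of Erdős, Goodman and Pósa [7], that $\lfloor n^2/4\rfloor$ cliques cover the edges of any $n$-vertex graph. It is the case $L=1$ of Corollary 3.2. Applying it to each level separately gives $L\lfloor n^2/4\rfloor$, which already for $L=2$ is no better than one clique per edge.

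Its extensions include decompositions into edges and cliques of a prescribed order [4], as well as weighted decompositions and covers of larger cliques. The last two were treated asymptotically by Balogh, He, Krueger, Nguyen and Wigal [2], and exactly for large graphs by Zhang [13]. These results concern a single graph.

Cartwright and Chan [5, Theorem 6] proved the sharp bound $\max\{n,\lfloor n^2/4\rfloor\}$ on the symmetric Barvinok rank, when that rank is finite. They too write a matrix as an entrywise minimum of simple ones. Their summands have entries $v_i+v_j$ and so carry many values at once, whereas ours carry one. The pattern $\min\{i,j\}$ in our extremal example also occurs in [5, Theorem 10], for another notion of rank.

Bandelt, Chepoi and Eppstein [3] showed that a smallest median-generating set can be found in polynomial time in squaregraphs, and that the problem is NP-hard in general median graphs. Such sets are the analogue, for two-literal clauses, of the characteristic models of Horn theories [10]. The teaching viewpoint follows Goldman and Kearns [8]. To our knowledge, neither the multi-level covering bound nor the exact extremal number of median generators has appeared before.

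Two of our devices are classical. Removing a clique at each inductive step comes from Turán [12]. Passing to a large critical substructure is a form of Simonovits's progressive induction [11].

### 1.4. Structure of this Paper.

Section 2 relates exposure to a nested sequence of graphs. Section 3 proves the covering result for such sequences. Section 4 gives the extremal examples and the upper bounds, and Section 5 discusses their scope. Technical proofs are in the appendices.

## 2. Snapshots and their Crossing Graphs.

We first recall the notions we need from [9, §4.1]. We then show that, after a linear number of observations, each pair of queries needs at most one more.

### 2.1. Rankings, 2-Rankings and Exposure.

Let $\mathbb A$ be a set of $n$ queries. For $X\subseteq\mathbb A$, the *literals* over $X$ form the set
$$\Sigma(X)=\{\bot,\top\}\cup\{x,x^*:x\in X\}.$$
Here $*$ is negation and $\top=\bot^*$. Literals other than $\bot,\top$ are *proper*. A *world* consists of $\top$ and one literal of each query in $\mathbb A$.

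**Definition 2.1** (2-ranking, rank). A *ranking* is a function $\kappa$ from worlds to $\mathbb N\cup\{\infty\}$ that is not identically $\infty$. A *2-ranking* is a matrix of the form
$$w_{ab}=\min\{\kappa(u):a,b\in u\},\qquad a,b\in\Sigma(\mathbb A),$$
where $\min\varnothing=\infty$. We call $w_{ab}$ the *weight* of $ab$. The *rank* of a world $u$ is $\widehat w(u)=\max_{a,b\in u}w_{ab}$.

This is equivalent to the axiomatic definition in [9], where $\widehat w$ is called the completion of $w$. Since $\widehat w\le\kappa$, the least rank of a world containing $a$ and $b$ is $w_{ab}$. The next lemma is the familiar Helly property of median spaces.

**Lemma 2.2** (Helly property). *Let $\ell<\infty$, and let $S$ be a non-empty set of literals with $w_{ab}\le\ell$ for all $a,b\in S$. Then $S$ lies in a world of rank at most $\ell$.*

*Proof.* See Appendix A.1. ∎

Under the update rule of [9], the observations $(u_1,\ell_1),\dots,(u_s,\ell_s)$, with finite values $\ell_i$, produce the matrix
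$$w_{ab}=\min\{\ell_i:a,b\in u_i\}.$$

**Definition 2.3** (witness, complete set). Fix a 2-ranking $w$. A world $u$ *witnesses* $ab$ if $a,b\in u$ and $\widehat w(u)=w_{ab}<\infty$. A set $T$ of worlds is *complete on $X$* if it contains a witness for every pair $a,b\in\Sigma(X)$ of finite weight. We write $\operatorname{ex}(X)$ for the least size of such a set.

The exposure of $w$ equals $\operatorname{ex}(\mathbb A)$. Indeed, a smallest complete set, presented with the values $\widehat w(u)$, produces $w$. Conversely, any sequence producing $w$ has $\ell_i\ge\widehat w(u_i)$ for all $i$, so an observation that attains $w_{ab}$ is a witness of $ab$.

Only the order of the values matters. From now on the finite weights lie in $\{1,\dots,L\}$ and $w_{\top\top}=1$. We put $r=L+1$ and $t=t_r$.

### 2.2. Crossing, Separation and Bundles.

Two distinct queries $x,y$ divide the worlds into four *quadrants*, one for each choice of a literal of $x$ and a literal of $y$. The weight of a quadrant is the weight of that pair of literals.

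**Definition 2.4** (crossing graphs). The graph $G_\ell$ has vertex set $\mathbb A$, and joins $x$ to $y$ when all four of their quadrants have weight at most $\ell$. Thus $G_0$ has no edges and $G_1\subseteq\dots\subseteq G_L$. The *level* of an edge of $G_L$ is the least $\ell$ for which it lies in $G_\ell$.

A world *separates* two literals if it contains exactly one of them. The least rank of a world separating $a$ and $b$ is
$$d(a,b)=\min(w_{ab^*},w_{a^*b}).$$
Call $T$ *separating on $X$* if, for all $a,b\in\Sigma(X)$ with $d(a,b)<\infty$, it contains a world of rank $d(a,b)$ that separates them. A set that is complete on $X$ is separating on $X$.

**Lemma 2.5** (separation). *Let $T$ be separating on $X$.*

*(a) Let $x\notin X$. If $T$ is not separating on $X\cup\{x\}$, then it fails for a pair $x,a$ with $a\in\Sigma(X)$. For any such $a$, adding any world of rank $d(x,a)$ that separates $x$ from $a$ makes $T$ separating on $X\cup\{x\}$.*

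*(b) $T$ is complete on each single query of $X$, and on each pair in $X$ that is not an edge of $G_L$. On an edge of level $\ell$ in $X$, at most one quadrant has no witness in $T$, and such a quadrant has weight $\ell$.*

*Proof.* See Appendix A.2. ∎

So a separating set needs at most one further world for each edge. The next notion describes edges that can share that world.

**Definition 2.6** (bundle). A *bundle of level $\ell$* is a non-empty set of edges of level $\ell$ whose endpoints form a clique of $G_\ell$. The *saving* of a family $\mathcal B$ of pairwise disjoint bundles is
$$\operatorname{sav}(\mathcal B)=\sum_{B\in\mathcal B}(|B|-1).$$

Two edges of a bundle might demand opposite literals of a common endpoint. The hypothesis of the next lemma rules this out.

**Lemma 2.7** (one world per bundle). *Let $T$ be separating on $X$, and let $B$ be a bundle in $X$. Suppose $T$ is complete on $\{y,z\}$ whenever $xy$ and $xz$ are distinct edges of $B$. Then adding at most one world makes $T$ complete on every edge of $B$.*

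*Proof.* See Appendix A.3. ∎

## 3. Covering Nested Graphs.

In this section $G_0\subseteq G_1\subseteq\dots\subseteq G_L$ are arbitrary graphs on a finite set $V$, and $G_0$ has no edges. Levels and bundles are defined as above.

We build a small set $K$ so that, on average, each vertex outside $K$ pays for at most $|K|-1$ edges to it. The set grows by at most one vertex per level.

**Proposition 3.1** (block construction). *Let $j\in\{0,1\}$ and let $S$ be a non-empty clique of $G_j$. Let $U\subseteq V\setminus S$ contain no vertex adjacent in $G_j$ to all of $S$. Then there are a set $K$ with*
$$S\subseteq K\subseteq S\cup U,\qquad |K|\le|S|+L-j,$$
*and a family $\mathcal B$ of pairwise disjoint bundles of levels greater than $j$, such that:*

1. *every bundled edge meets $K$ and lies in $S\cup U$;*
2. *if $xy$ and $xz$ are distinct edges of one bundle, then $yz$ lies in no bundle;*
3. *$\operatorname{sav}(\mathcal B)$ plus the number of non-edges of $G_L$ between $K$ and $U\setminus K$ is at least $|U\setminus K|$.*

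*Proof.* For $\ell=j,\dots,L$ we maintain a clique $K_\ell$ of $G_\ell$ and a set $U_\ell\subseteq U\setminus K_\ell$. No vertex of $U_\ell$ will be adjacent in $G_\ell$ to all of $K_\ell$. Start with $K_j=S$ and $U_j=U$.

At step $\ell>j$, let $W$ be the set of vertices of $U_{\ell-1}$ adjacent in $G_\ell$ to all of $K_{\ell-1}$. If $W$ is empty, change nothing. Otherwise, by the invariant, each $x\in W$ has an edge $e_x$ to $K_{\ell-1}$ of level exactly $\ell$.

Partition $W$ into cliques $Q_1,\dots,Q_s$ of $G_\ell$, choosing each to be inclusion-maximal among the vertices not yet used. Add the bundles $\{e_x:x\in Q_i\}$ to $\mathcal B$. They are bundles because $K_{\ell-1}\cup Q_i$ is a clique of $G_\ell$.

Pick $q_s\in Q_s$. By maximality, each $Q_i$ with $i<s$ contains a vertex $q_i$ not adjacent to $q_s$ in $G_\ell$. Set
$$K_\ell=K_{\ell-1}\cup\{q_s\},\qquad U_\ell=(U_{\ell-1}\setminus W)\cup\{q_1,\dots,q_{s-1}\}.$$
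The invariant is preserved. We say that the vertices of each $Q_i\setminus\{q_i\}$ *retire* at step $\ell$.

Let $K=K_L$. The size bound and (1) are immediate. Bundles from one step are disjoint because the edges $e_x$ are distinct, and bundles from different steps have different levels.

The number of retired vertices is $\operatorname{sav}(\mathcal B)$. Every other vertex of $U\setminus K$ lies in $U_L$, and so has a non-neighbour in $K$. This gives (3).

For (2), two edges of a bundle made at step $\ell$ can share only their end in $K_{\ell-1}$. So $y$ and $z$ lie in the same $Q_i$, and one of them, say $y$, retires at step $\ell$. Suppose $yz$ is bundled at step $\ell'$. Since $y$ never enters $K$, we must have $y\in U_{\ell'-1}$ and $z\in K_{\ell'-1}$. The first forces $\ell'\le\ell$ and the second forces $\ell'>\ell$, a contradiction. ∎

Suppose that $S\cup U=V$, that $|V|=m$, and that $k=|K|\le r$. Then (3) gives
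$$\#\{\text{edges of }G_L\text{ meeting }K\}-\operatorname{sav}(\mathcal B)\;\le\;\binom k2+(k-1)(m-k)\;\le\;t(m)-t(m-k).\tag{3.1}$$
For the last inequality, take an extremal $r$-partite graph on $m-k$ vertices and add $k$ new vertices to distinct parts.

**Corollary 3.2** (nested clique covers). *If $|V|=n$, the edges of $G_L$ can be partitioned into at most $t_{L+1}(n)$ bundles. This is best possible for all $n$ and $L$.*

*Proof.* Apply Proposition 3.1 with $j=0$, a single vertex as $S$, and $U=V\setminus S$. Make each unbundled edge meeting $K$ a bundle by itself. The bound follows from (3.1) and induction on $V\setminus K$.

For sharpness, take the balanced complete $r$-partite graph with parts $V_1,\dots,V_r$, and give the edges between $V_i$ and $V_j$ level $\min\{i,j\}$. In any clique, only the edge between the two highest parts has maximum level. So every bundle is a single edge. ∎

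## 4. Bounds on Exposure.

Theorem 1.1 is the combination of Examples 4.1 and 4.2 with Propositions 4.4 and 4.5.

### 4.1. Extremal Examples.

**Example 4.1** (the Turán ranking). Let $n\ge2$, and split $\mathbb A$ into balanced parts $V_1,\dots,V_r$. For each $x\in V_i$ and $y\in V_j$ with $i<j$, observe the world in which exactly $x$ and $y$ are true, with value $i$. The resulting 2-ranking has $w_{xy}=i$ for these pairs, and $w_{xx'}=\infty$ for distinct $x,x'$ in one part.

A world of finite rank has at most one true query in each part. Suppose it witnesses $xy$ as above. A third true query $z\in V_h$ with $h>i$ would give $w_{yz}>i$, which is impossible. So $x$ and $y$ are its two true queries in the highest parts. Different pairs therefore need different witnesses, and $E(n,L)\ge t(n)$.

**Example 4.2** (many levels). Write $\mathbb A=\{x_1,\dots,x_n\}$. Observe the all-false world with value $1$, and each world with one true query with value $2$. For $i<j$, observe the world with true queries $x_i,x_j$ with value $i+2$. This uses $n+1$ values.

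A witness of $\top\top$ has no true query, and a witness of $x_ix_i$ has only $x_i$ true. The pairs $x_ix_j$ need distinct witnesses, as in Example 4.1. Hence, for $L\ge n+1$,
$$E(n,L)\ge1+n+\binom n2=t(n)+n+1 .$$

**Remark 4.3** (other learners). Take a list of examples $(u,\widehat w(u))$, with infinite values allowed. Suppose its finite-valued part is non-empty but not complete. That part produces a 2-ranking $w'\ne w$ with at most $L$ finite values and $w'\ge w$.

Then $\widehat{w'}\ge\widehat w$ everywhere, while $\widehat{w'}(u)\le\widehat w(u)$ for each listed world. So $w'$ fits the list too. The lower bounds thus apply to any list that determines $w$ among 2-rankings with at most $L$ finite values.

### 4.2. A Teacher for All $n$ and $L$.

**Proposition 4.4.** *For every $X\subseteq\mathbb A$ with $|X|=m$, we have $\operatorname{ex}(X)\le t(m)+m+1$.*

*Proof.* For $X=\varnothing$, one world of rank $1$ suffices. Otherwise, apply Proposition 3.1 to the crossing graphs on $X$, with $j=0$, a single query as $S$, and $U=X\setminus S$. Then $1\le k=|K|\le r$. Extend a smallest set that is complete on $X\setminus K$ in three stages.

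1. Add at most $k$ worlds to make it separating on $X$, by Lemma 2.5(a).
2. Add at most one world for each unbundled edge meeting $K$, by Lemma 2.5(b). The set is now complete on every pair outside the bundles.
3. Add at most one world for each bundle. Lemma 2.7 applies, by Proposition 3.1(2).

The resulting set is complete on $X$. By (3.1),
$$\operatorname{ex}(X)\le\operatorname{ex}(X\setminus K)+k+t(m)-t(m-k),$$
and induction finishes the proof. ∎

Run recursively, this construction meets the stated bound. Every choice in it, including the one in Lemma 2.2, is greedy and takes polynomial time.

### 4.3. The Exact Value.

The term $n+1$ pays for separation. Example 4.2 shows that it cannot always be removed, but it can once $n$ is large compared with $L$.

**Proposition 4.5.** *If $n\ge(4r)^6$, then $\operatorname{ex}(\mathbb A)\le t(n)$.*

*Proof.* See Appendix C. ∎

The proof passes from a counterexample to a critical set of queries, and shows that $G_1$ is triangle-free there with large minimum degree. The lowest level then costs at most one world per edge of $G_1$. The higher levels cost at most the rest of the Turán number.

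**Corollary 4.6** (median generators). *A finite median graph with $n$ hyperplanes is generated, under the median operation, by at most $\lfloor n^2/4\rfloor+n+1$ vertices. If $n\ge8^6$, then $\lfloor n^2/4\rfloor$ vertices suffice, and this is best possible.*

*Proof.* The hyperplanes identify the vertex set with a set $M\subseteq\{0,1\}^n$, on which the median is coordinatewise majority [9, §2.4]. By the Baker–Pixley theorem [1], a set closed under majority contains every vector whose projections to at most two coordinates all occur in the set.

Let $\kappa$ be $1$ on $M$ and $\infty$ elsewhere. By that theorem, $M$ is exactly the set of worlds of rank $1$, and every complete subset of $M$ generates $M$. Now apply Propositions 4.4 and 4.5 with $L=1$.

For sharpness, take the product of two stars with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ leaves. Each pair of leaves is the only vertex in its quadrant. The majority of three worlds lies in a quadrant only if one of the three does, so every generating set contains all these pairs. ∎

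## 5. Discussion.

**A constrained teacher.** We let the teacher present any world with the value $\widehat w(u)$. For a static value signal $\varphi$, this is the situation exactly when $\varphi$ is its own 2-closure, that is, when the snapshot can represent $\varphi$ without loss.

For other signals, having few ranks need not help. Let $\varphi(u)$ be the number of true queries of $u$ if that number is at most two, and $\infty$ otherwise. Each world of finite value is then the only one attaining some entry of the matrix. A teacher bound to $\varphi$ needs all $1+n+\binom n2$ of them, although there are only three finite ranks.

**The intermediate range.** For $L\le n<(4L+4)^6$, Theorem 1.1 determines $E(n,L)$ only to within $n+1$. We have not tried to optimize the exponent $6$. It would be interesting to know whether the Turán value is already exact when $n$ exceeds a constant multiple of $L$.

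**Other modes of exposure.** Our results concern exact recovery from chosen observations. They do not address the average-case question raised in [9, §4.1.3], or revision operators such as those of [6], under which a rank can also increase.

## Appendix A: Basic Results about Witnesses.

### A.1. Proof of Lemma 2.2.

Adding $\top$ to $S$ preserves the hypothesis. Let $x$ be a query with neither literal in $S$, and suppose neither can be added. Since $w_{xx}=w_{\top x}$, and likewise for $x^*$, there are $a,b\in S$ with $w_{ax}>\ell$ and $w_{bx^*}>\ell$.

Every world containing $a,b$ contains $x$ or $x^*$. So $w_{ab}\ge\min(w_{ax},w_{bx^*})>\ell$, a contradiction. Hence $S$ extends, one query at a time, to a world of rank at most $\ell$. ∎

### A.2. Proof of Lemma 2.5.

(a) The pairs $x^*,a$ and $x,a^*$ are separated by the same worlds. So are the pairs $x,x^*$ and $\bot,\top$. It is therefore enough to consider pairs $x,a$ with $a\in\Sigma(X)$.

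Suppose $T$ fails for $x,a$ and for $x,b$, with $\ell=d(x,a)\le d(x,b)$. No world of $T$ of rank at most $\ell$ separates $x$ from $a$ or from $b$, so none separates $a$ from $b$. As $T$ is separating on $X$, we get $d(a,b)>\ell$.

Thus a world of rank at most $\ell$ separates $x$ from $a$ if and only if it separates $x$ from $b$. Hence $d(x,b)=\ell$, and the same worlds repair both failures.

(b) A world contains $a$ if and only if it separates $a$ from $\bot$. This gives completeness on single queries.

Now fix two queries, and suppose their quadrant $q$ has finite weight $\ell$ and no witness in $T$. For any other quadrant $q'$, the union $q\cup q'$ is the set of worlds separating two suitable literals, with constants allowed. So $T$ has a world of rank at most $\ell$ in $q\cup q'$. It is not a witness of $q$, so it lies in $q'$.

Therefore $q$ has the largest of the four weights, and the pair is an edge of level $\ell$. A second unwitnessed quadrant would also have weight $\ell$. But we have just found a world of $T$ of rank at most $\ell$ in it, a contradiction. ∎

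### A.3. Proof of Lemma 2.7.

Let $\ell$ be the level of $B$. Each edge of $B$ on which $T$ is incomplete has one unwitnessed quadrant, of weight $\ell$. Let $S$ be the set of literals defining these quadrants. We may assume $S\ne\varnothing$.

Suppose $S$ contains both literals $a,a^*$ of a query $x$. They come from unwitnessed pairs $ab$ and $a^*c$ on distinct edges $xy,xz\in B$. Since $yz\in G_\ell$ and $T$ is complete on $\{y,z\}$, some world of $T$ of rank at most $\ell$ contains $b$ and $c$. It also contains $a$ or $a^*$, so it witnesses $ab$ or $a^*c$. This is a contradiction.

Hence $S$ has at most one literal of each query, and these queries form a clique of $G_\ell$. By Lemma 2.2, $S$ lies in a world of rank at most $\ell$. That world witnesses all the missing quadrants. ∎

## Appendix B: Reduced Sets of Queries.

A world witnesses only pairs whose weight equals its rank. Therefore
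$$\operatorname{ex}(X)=\operatorname{ex}_1(X)+\operatorname{ex}_+(X).$$
Here $\operatorname{ex}_1(X)$ is the least number of worlds witnessing all pairs over $X$ of weight $1$, and $\operatorname{ex}_+(X)$ is the corresponding number for finite weights above $1$.

Write $e_1(X)$ for the number of edges of $G_1[X]$. The *link* of $x$ in $X$ is the subgraph of $G_1[X]$ induced on the neighbours of $x$.

Call $X$ *reduced* if $d(a,b)=1$ for all distinct $a,b\in\Sigma(X)$. Subsets of reduced sets are reduced. In a reduced set, every pair of queries has at least three quadrants of weight $1$, because every union of two quadrants contains a world of rank $1$.

### B.1. The Higher Levels.

**Lemma B.1.** *Let $X$ be reduced. Let $S$ be a vertex or an edge of $G_1[X]$ such that no vertex of $X$ is adjacent in $G_1$ to all of $S$. Then there is a set $K$ with $S\subseteq K\subseteq X$ and $|K|\le r$ such that*
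$$\operatorname{ex}_+(X)-\operatorname{ex}_+(X\setminus K)\le t(|X|)-t(|X\setminus K|)-\big(e_1(X)-e_1(X\setminus K)\big).$$

*Proof.* Apply Proposition 3.1 with $j=1$ and $U=X\setminus S$. Take a set attaining $\operatorname{ex}_+(X\setminus K)$, and add all worlds of rank $1$, which are not counted in $\operatorname{ex}_+$. This set is separating on $X$. It is complete on $X\setminus K$ and on every edge of level $1$.

Now perform stages 2 and 3 of the proof of Proposition 4.4. The edges of level $1$ meeting $K$ cost nothing, so (3.1) gives the claim. ∎

### B.2. Adding a Query at the Lowest Level.

**Lemma B.2.** *Let $X$ be reduced, and suppose the link of $x\in X$ has at least two isolated vertices. Then*
$$\operatorname{ex}_1(X)-\operatorname{ex}_1(X\setminus\{x\})\le e_1(X)-e_1(X\setminus\{x\}).$$
*The inequality is strict if the link has an edge.*

*Proof.* Replace $w$ by the 2-ranking of the function equal to $1$ on the worlds of rank $1$ and to $\infty$ elsewhere. This preserves $G_1$, $\operatorname{ex}_1$ and reducedness. So we may assume $L=1$, and all worlds below have rank $1$.

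Let $T$ be a smallest set complete on $X\setminus\{x\}$, and let $z,z'$ be isolated in the link. We claim that at most two more worlds make $T$ separating on $X$ and complete on $xz$ and $xz'$.

If $T$ is already separating on $X$, this follows from Lemma 2.5(b). Otherwise, by Lemma 2.5(a), there is $a\in\Sigma(X\setminus\{x\})$ that agrees with $x$ on all of $T$. Moreover, any world separating $x$ from $a$ makes $T$ separating on $X$. There are two cases.

*Case 1: $a$ is a constant.* Some literal $b$ of $x$ occurs in no world of $T$. Since $z,z'$ are not adjacent, they have literals $c,c'$ with $w_{cc'}=\infty$. Add a world containing $b,c$ and a world containing $b,c'$. Both separate $x$ from $a$.

The first world contains $c'^*$ and the second contains $c^*$. So they witness all quadrants of $xz$ and $xz'$ that involve $b$. Those involving $b^*$ are already witnessed in $T$.

*Case 2: $a$ is proper.* Exchanging $z$ and $z'$ if necessary, assume $a$ is not a literal of $z$. Replacing $a$ by $x$ matches the quadrants of $a,z$ with those of $x,z$, and $T$ meets corresponding ones. So $T$ meets at least three quadrants of $x,z$.

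If $T$ misses the fourth, add a world $u$ in it. This world separates $x$ from $a$. Otherwise it would lie in a quadrant of $a,z$ missed by $T$, contrary to completeness. If $T$ misses none, add any world separating $x$ from $a$. Either way, the set is now separating on $X$ and complete on $xz$, and one more world completes $xz'$.

This proves the claim. Each remaining edge at $x$ costs at most one world, by Lemma 2.5(b). If $yy'$ is an edge of the link, then $y,y'\notin\{z,z'\}$, and Lemma 2.7 completes the bundle $\{xy,xy'\}$ with one world. ∎

### B.3. Triangle-Free Crossing Graphs.

**Lemma B.3.** *Let $X$ be non-empty and reduced. If $G_1[X]$ is triangle-free with minimum degree at least $4$, then $\operatorname{ex}_1(X)\le e_1(X)$.*

*Proof.* In this proof, literals are proper literals over $X$, worlds have rank $1$, and adjacency refers to $G_1[X]$. Say that $a$ *meets* $b$ if some world contains both. Write $a\le b$ if every world containing $a$ contains $b$. Since $X$ is reduced, this is a partial order, and every literal meets itself.

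Call a pair $\{a,b\}$ of literals of distinct queries *minimal* if $a$ meets $b$, no literal strictly below $a$ meets $b$, and no literal strictly below $b$ meets $a$.

*One world for each minimal pair suffices.* Given literals $a,b$ that meet, lower them for as long as they still meet. We reach a minimal pair, or else a pair $a',a'$ with $a'$ minimal in the order.

In the second case, take a literal $c$ of a query adjacent to that of $a'$. Lower $c$ to a minimal $c'$ meeting $a'$. We have $c'\ne a'$, because $a'$ meets $c^*$. So $\{a',c'\}$ is a minimal pair.

In both cases, a world containing the minimal pair contains $a$ and $b$. Pairs involving $\top$ are then witnessed as well. It remains to show that there are at most $e_1(X)$ minimal pairs.

*An edge $xy$ carries at most one minimal pair.* Take a neighbour $z\ne y$ of $x$. It is not adjacent to $y$, so $c<b$ for some literal $c$ of $z$ and some literal $b$ of $y$. Since $c$ meets both literals of $x$, no minimal pair on $xy$ uses $b$. Symmetrically, one literal of $x$ is excluded. Call an edge *free* if it carries no minimal pair.

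*Minimal pairs on non-edges.* Let $\{a,b\}$ be a minimal pair on non-adjacent queries $x,y$. One of their quadrants is empty. Minimality excludes $a<b$ and $b<a$, so $a^*$ does not meet $b^*$. Thus $b^*<a$ and $a^*<b$. Minimality also gives
$$c<a\ \Rightarrow\ c\le b^*,\qquad c<b\ \Rightarrow\ c\le a^*.\tag{B.1}$$
So $b^*$ is the greatest literal strictly below $a$. Hence each literal lies in at most one minimal pair on a non-edge.

Let $z$ be any neighbour of $x$, and let $c$ be a literal of $z$. It meets $a^*$, and so it meets $b$. It also meets $b^*$, since otherwise (B.1) would give $c\le a^*$, although $c$ meets $a$. So $z$ is adjacent to $y$.

Next take a neighbour $z'\notin\{x,y\}$ of $z$. It is not adjacent to $x$, so one of its literals $c'$ satisfies $c'<a^*$ or $c'<a$.

- If $c'<a^*$, then $c'$ and $b^*$ lie strictly below the two literals of $x$, and each meets both literals of $z$. So $xz$ is free.
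- If $c'<a$, then $c'<b^*$ by (B.1). The symmetric argument shows that $yz$ is free.

As $z$ ranges over the neighbours of $x$, we obtain at least four distinct free edges, each incident with $x$ or $y$. Charge the pair $\{a,b\}$ to them. The ends of an edge have four literals, so each free edge is charged at most four times. There are therefore no more minimal pairs on non-edges than there are free edges, and the total is at most $e_1(X)$. ∎

## Appendix C: Proof of Proposition 4.5.

Suppose $n\ge(4r)^6$ and $\operatorname{ex}(\mathbb A)>t(n)$. Put $D=5r^2$.

### C.1. A Critical Set of Queries.

Let $\Delta(X)=\operatorname{ex}(X)-t(|X|)$. Choose $X\subseteq\mathbb A$ maximizing $\Delta(X)+|X|/(2r+1)$, and put $m=|X|$.

Comparison with $\mathbb A$ gives $\Delta(X)\ge1$. Since $\Delta(X)\le m+1$ by Proposition 4.4, the same comparison gives
$$m+1+\frac m{2r+1}\ge1+\frac n{2r+1}.$$
Hence $m\ge n/(2r+2)\ge n/(3r)>1365\,r^5$.

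Since $\Delta$ is integer-valued, maximality gives $\Delta(X\setminus Y)\le\Delta(X)$ for every $Y\subseteq X$ with $|Y|\le2r$. That is,
$$\operatorname{ex}(X)-\operatorname{ex}(X\setminus Y)\ge t(m)-t(m-|Y|).\tag{C.1}$$

From now on all graphs are restricted to $X$. We write $N(S)$ for the set of common neighbours of $S$ in $G_1$.

**Lemma C.1.** *Let $Y\subseteq X$ with $k=|Y|\le2r$. Let $\mathcal B$ be a family of disjoint bundles of edges meeting $Y$, and let $F$ be a set of unbundled pairs meeting $Y$. Suppose each pair in $F$ is a non-edge of $G_L$, or is an edge on which every set complete on $X\setminus Y$ is complete. Then*
$$\operatorname{sav}(\mathcal B)+|F|\le\frac{km}r+\binom{k+1}2 .$$

*Proof.* Start with a smallest set complete on $X\setminus Y$. By Lemma 2.5, at most $k+\binom k2$ more worlds make it separating on $X$ and complete on $Y$.

Delete the pairs inside $Y$ from $F$ and from the bundles, discarding any bundle that becomes empty. This lowers $s=\operatorname{sav}(\mathcal B)+|F|$ by at most $\binom k2$. If two remaining bundled edges share a vertex, their other ends both lie in $Y$ or both lie in $X\setminus Y$. So Lemma 2.7 applies to every remaining bundle.

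The pairs between $Y$ and $X\setminus Y$ therefore cost at most $k(m-k)-s+\binom k2$ worlds. With $P=\binom k2+k(m-k)\le km$, we obtain
$$\operatorname{ex}(X)-\operatorname{ex}(X\setminus Y)\le P-s+\binom{k+1}2 .$$
On the other hand, $t(i+1)-t(i)\ge(1-1/r)\,i$ for every $i$, so $t(m)-t(m-k)\ge(1-1/r)P$. Now apply (C.1). ∎

### C.2. Degrees Are Large and $X$ Is Reduced.

Fix $x\in X$. Apply Proposition 3.1 with $j=1$, $S=\{x\}$ and $U=X\setminus(\{x\}\cup N(x))$. It gives a set $K$ of size $k\le r-1$. Take $Y=K$, and let $F$ consist of the non-edges in Proposition 3.1(3). Lemma C.1 yields
$$m-k-|N(x)|\le m-\frac mr+\binom{k+1}2,$$
and therefore
$$|N(x)|\ge m/r-D.\tag{C.2}$$
In particular $N(x)\ne\varnothing$, so both literals of $x$ occur in worlds of rank $1$.

Suppose $x$ agrees, on all worlds of rank $1$, with a literal of another query $y\in X$. Then $y\notin N(x)$. Repeat the construction with $y$ removed from $U$, so that $K$ avoids $y$ and $N(x)$.

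For $z\in N(x)$, a set complete on $X\setminus K$ has worlds of rank $1$ in all four quadrants of $y,z$, and hence in all four quadrants of $x,z$. So the edges $xz$ may be added to $F$. Lemma C.1 now gives
$$m-k-1\le m-\frac mr+\binom{k+1}2 .$$
This implies $m/r\le D$, a contradiction. Thus $X$ is reduced.

### C.3. Links Have Many Isolated Vertices.

Let $p\in\{1,2\}$, and let $S_1,\dots,S_p$ be vertex-disjoint edges of $G_1$ with union $Z$. Let $\mathcal A$ be a family of disjoint bundles of level $1$, all of whose edges meet $Z$. We claim that
$$\operatorname{sav}(\mathcal A)\le\sum_{i=1}^p|N(S_i)|+D.\tag{C.3}$$

Apply Proposition 3.1 with $j=1$ to $S_1$ and $U_1=X\setminus(Z\cup N(S_1))$, obtaining $K_1$. If $p=2$, apply it again to $S_2$ and $U_2=X\setminus(K_1\cup Z\cup N(S_2))$, obtaining $K_2$. Let $Y=\bigcup K_i$, so that $k=|Y|\le pr$.

The pairs used by the first application meet $K_1$, and those used by the second avoid it. None of them has level $1$. So all of them can be combined with $\mathcal A$ in Lemma C.1. Since $U_i\setminus K_i$ contains $X\setminus(Y\cup N(S_i))$, we get
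$$\operatorname{sav}(\mathcal A)+p(m-k)-\sum_i|N(S_i)|\le pm+\binom{k+1}2 .$$
As $pk+\binom{k+1}2\le2r^2+5r\le D$, this proves (C.3).

*Every edge $xy$ of $G_1$ has at most $4D$ common neighbours.* Let $C=N(\{x,y\})$. Take a maximal matching in $G_1[C]$, of size $\mu$. Let $I$ be the set of unmatched vertices of $C$, which is independent in $G_1$.

Use the bundle $\{xz,yz,xz',yz'\}$ for each matching edge $zz'$, and the bundle $\{xz,yz\}$ for each $z\in I$. The saving is $|C|+\mu$. So (C.3), with $S_1=\{x,y\}$, gives $\mu\le D$.

If $|I|\ge2$, choose distinct $x',y'\in I$, and put $S_1=\{x,x'\}$ and $S_2=\{y,y'\}$. Use the bundles

- $\{xz,x'z\}$ for $z\in N(S_1)\setminus\{y\}$;
- $\{yz,y'z\}$ for $z\in N(S_2)\setminus\{x\}$;
- $\{xz,yz\}$ for $z\in I\setminus\{x',y'\}$.

Since $I$ is independent, it misses $N(S_1)\cup N(S_2)$. So all these $z$ lie outside $S_1\cup S_2$, and the bundles are disjoint. Their saving is $|N(S_1)|+|N(S_2)|+|I|-4$, so (C.3) gives $|I|\le D+4$. Hence $|C|=2\mu+|I|\le3D+4\le4D$.

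*Every link has at least $r+2$ isolated vertices.* We have just shown that the link of $x$ has maximum degree at most $4D$. Take a maximal matching in the link, of size $\mu$. Its edges $zz'$ give bundles $\{xz,xz'\}$ with total saving $\mu$. Applying (C.3) to any edge of $G_1$ at $x$ gives $\mu\le5D$.

Every non-isolated vertex of the link is adjacent to a matched vertex. So there are at most $2\mu\cdot4D\le40D^2=1000\,r^4$ of them. By (C.2), the link has at least $1365\,r^4-5r^2$ vertices, which leaves at least $r+2$ isolated ones.

### C.4. Conclusion.

Suppose some $x$ lies in a triangle of $G_1$. Choose $y$ isolated in the link of $x$, so that the edge $\{x,y\}$ has no common neighbour. Let $K$ be the set given by Lemma B.1 for $S=\{x,y\}$.

Delete the queries of $K$ one at a time, starting with $x$. Since $|K|\le r$, each still has two isolated vertices in its link when it is deleted. So Lemma B.2 applies at every step, and it is strict at the first. Therefore
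$$\operatorname{ex}_1(X)-\operatorname{ex}_1(X\setminus K)<e_1(X)-e_1(X\setminus K).$$
Adding the inequality of Lemma B.1 gives
$$\operatorname{ex}(X)-\operatorname{ex}(X\setminus K)<t(m)-t(m-|K|),$$
contrary to (C.1). Hence $G_1[X]$ is triangle-free.

Every non-empty subset of $X$ now contains an $S$ as in Lemma B.1: take any edge of $G_1$ in it, or any vertex if there is no edge. Apply that lemma repeatedly and sum. Since $\operatorname{ex}_+(\varnothing)=0$, we obtain
$$\operatorname{ex}_+(X)\le t(m)-e_1(X).$$
By (C.2) and Lemma B.3, $\operatorname{ex}_1(X)\le e_1(X)$. Thus $\operatorname{ex}(X)\le t(m)$, contradicting $\Delta(X)\ge1$. This proves Proposition 4.5, and with it Theorem 1.1. ∎
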